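# Algebraic and finite support duality for extended infinite monotropic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider feasible monotropic problems over a closed affine subspace, whose objective is an infinite sum of closed convex functions and has a continuous affine minorant. The index set may have any nonmeasurable cardinality. We compare the finite support dual with the algebraic dual, in which every linear functional may serve as a multiplier. If the factor spaces are Fréchet, all but countably many are finite dimensional, and the feasible perturbations span a closed subspace, then every multiplier can be replaced by one of finite support. Strong duality is then characterized by purely algebraic conditions, and the Attouch–Brézis theorem extends to these possibly nonmetrizable products. If all factors are finite dimensional, all but countably many are one dimensional, and the finite support dual is feasible, then the two duals have the same value without the closed span condition. No other product of nonzero Banach spaces has this last property.

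**Keywords** Monotropic optimization · Strong duality · Finite support dual · Algebraic dual · Measurable cardinal

**Mathematics Subject Classification** 90C25 · 90C46 · 49N15

## 1 Introduction

Monotropic programming, in the sense of Rockafellar [15], deals with the minimization of a separable convex function over a subspace of $\mathbb R^m$. Its extension to infinitely many blocks of variables takes the form

$$(\mathrm P)\qquad \inf_{x\in\mathcal X}\ \sum_{i\in I}f_i(x_i)+g(x),$$

where $\mathcal X$ is the product of locally convex spaces $X_i$, $i\in I$, and the functions are proper convex and lower semicontinuous. In the basic case $g$ is the indicator function of a closed affine subspace. Finitely many blocks were treated by Bertsekas [4], infinitely many by Burachik and Majeed [5], and countably many bounded scalar variables by Ghate [6]. Luc and Volle [12] studied the dual (D) whose variables have finite support. Their main theorem says that strong duality holds if and only if $\operatorname{epi}f^*+\operatorname{epi}g^*$ satisfies a $w^*$-closedness condition, $f$ being the infinite sum. A companion theorem characterizes the relation $\min(\mathrm P)=\sup(\mathrm D)$ by closedness in the product topology.

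Closedness is usually verified through an interior point condition. Such a condition gives a linear multiplier by the Hahn–Banach theorem, and the difficulty is to prove that the multiplier is continuous. This was done by Attouch and Brézis [2] in Banach spaces and by Rodrigues and Simons [16] in Fréchet spaces (see also [18]). Their arguments rest on metrizability. When $I$ is uncountable they do not apply, and for a general $g$ their conclusion is false (Example 3).

One is thus led to ask whether the algebraic dual (AD), which admits discontinuous multipliers, can do better than (D). Basu, Martin and Ryan [3], answering a question in [1], showed that it cannot for semi-infinite linear programs with countably many constraints. Remark 7 [12] carries this over to cones containing the positive orthant of $\mathbb R^{\mathbb N}$. Remark 6 [12] compares (D) with the infinite support dual of [6], in a compact setting where neither has a gap. More recent works close the gap of convex infinite programs by changing the Lagrangian [7], or characterize zero gap for conic linear programs by algebraic separation [10]. We know of no comparison of (D) and (AD) for general monotropic problems.

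Our aim is to make this comparison and to deduce criteria for duality that are free of the $w^*$-topology. We keep the hypotheses of the main theorem of [12]. We assume that $I$ is nonmeasurable, which allows countable sets, the continuum and much larger sets. We also assume that $g$ is the indicator function of a closed affine subspace, or belongs to a wider class described below. Let $Z$ be the linear span of $\operatorname{dom}f-\operatorname{dom}g$.

In Theorem 1 the factors are Fréchet, all but countably many are finite dimensional, and $Z$ is closed. We prove that every feasible multiplier agrees on $Z$ with one of finite support. The closedness condition of [12] is then equivalent to the existence of an arbitrary linear multiplier with value $\inf(\mathrm P)$. It holds automatically under the Attouch–Brézis condition (Corollary 1). For countable $I$ this corollary is contained in [16]; its interest lies in uncountable $I$.

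In Theorem 2 the factors are finite dimensional, all but countably many have dimension at most one, and (D) is feasible. We prove that $\sup(\mathrm D)=\sup(\mathrm{AD})$, whether or not $Z$ is closed and whether or not there is a duality gap. To our knowledge this is new even for countably many scalar variables. Theorem 3 shows that, among products of nonzero Banach spaces, these are exactly the ones on which the equality always holds.

Our restrictions on the cardinality of $I$, the number of infinite dimensional factors, the function $g$ and the space $Z$ are not needed in [12]. We show that each of them is needed for the stronger conclusion of Theorem 1.

Section 2 fixes the notation and states the results we quote. Section 3 collects four lemmas on product spaces. Strong duality is treated in Sect. 4 and the dual values in Sect. 5. In Sect. 6 we examine the necessity of the hypotheses, and in Sect. 7 we give an application to linear constraints.

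## 2 Preliminaries

The $X_i$ are real separated locally convex spaces, and $\mathcal X$ carries the product topology. Its topological dual $\mathcal X^*$ consists of the families $(x_i^*)_i$ of finite support. Its algebraic dual is denoted by $\mathcal X'$. For $J\subset I$ we regard $\mathcal X_J:=\prod_{i\in J}X_i$ as a subspace of $\mathcal X$, and write $x_J$ for the projection of $x$ on it. The symbol $\Gamma(X)$ stands for the proper convex lower semicontinuous functions on $X$, and $\delta_C$ for the indicator function of $C$. Infinite sums are limits of the nets of finite partial sums. Finite sets count as countable.

The following hypothesis, which is that of Theorem 1 [12], is in force throughout.

**(H)** *One has $f_i\in\Gamma(X_i)$ and $g\in\Gamma(\mathcal X)$, the sum $f(x):=\sum_{i\in I}f_i(x_i)$ exists in $[-\infty,+\infty]$ for every $x$, $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$, and $\operatorname{dom}f^*\ne\emptyset$.*

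By Proposition 1 [12], $f\in\Gamma(\mathcal X)$ and $f^*(x^*)=\sum_i f_i^*(x_i^*)$. Hence, for $z^*\in\operatorname{dom}f^*$, the functions $h_i:=f_i-z_i^*+f_i^*(z_i^*)$ satisfy

$$\inf h_i=0,\qquad \sum_{i\in I}h_i(x_i)=f(x)-\langle z^*,x\rangle+f^*(z^*).\tag{1}$$

We define the value function and the dual objective by

$$v(u):=\inf_{x\in\mathcal X}\big(f(x+u)+g(x)\big),\qquad q(\phi):=\inf_{u\in\mathcal X}\big(v(u)-\phi(u)\big)\quad(\phi\in\mathcal X').$$

The function $v$ is convex, its domain is $\operatorname{dom}f-\operatorname{dom}g$, and $Z:=\operatorname{span}\operatorname{dom}v$. For $x^*\in\mathcal X^*$ one has $q(x^*)=-\sum_if_i^*(x_i^*)-g^*(-x^*)$. The two duals are

$$(\mathrm D)\quad\sup_{x^*\in\mathcal X^*}q(x^*),\qquad\qquad(\mathrm{AD})\quad\sup_{\phi\in\mathcal X'}q(\phi).$$

We call $\phi$ *feasible* if $q(\phi)>-\infty$, and write $\max$ or $\min$ when a value is attained. Clearly $\sup(\mathrm D)\le\sup(\mathrm{AD})\le\inf(\mathrm P)=v(0)$. The linear term $\bar x^*\in\mathcal X^*$ allowed in [12] can be absorbed into finitely many $f_i$, so we omit it.

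**Remark 1** Let $Q:=\operatorname{epi}f^*+\operatorname{epi}g^*$. Theorem 1 [12] states that $\inf(\mathrm P)=\max(\mathrm D)$ if and only if $Q$ is $w^*$-closed regarding $\{0\}\times\mathbb R$, that is, $Q$ and its $w^*$-closure meet this line in the same set. Moreover, $Q$ is $w^*$-closed if and only if strong duality holds for all the objectives $f-\bar x^*$, $\bar x^*\in\mathcal X^*$.

**Remark 2** A set is *measurable* if it carries a free ultrafilter closed under countable intersections. All sets smaller than the first strongly inaccessible cardinal, if there is one, are nonmeasurable [9]. The Mackey–Ulam theorem ([13], §28.8 [11]) states that if $\Lambda$ is nonmeasurable, then every linear functional on $\mathbb R^\Lambda$ that is bounded on bounded sets is continuous. We also use the $\Delta$-system lemma [9]: every uncountable family of finite sets has an uncountable subfamily whose pairwise intersections are all equal.

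**Remark 3** Ursescu's theorem [17] states that if a multifunction from a Fréchet space to a barrelled space has a closed convex graph and an absorbing range, then its range is a neighborhood of $0$.

**Remark 4** By the Hahn–Banach theorem, a convex function $w$ on a vector space has a linear minorant in each of two cases: when $w\ge-\rho$ for some seminorm $\rho$, and when $w(0)=0$ and $\mathbb R_+\operatorname{dom}w$ is a linear subspace.

## 3 Linear functionals on products of convex sets

For a nonempty convex set $C$ in a finite dimensional space we put

$$W(C):=\{d:\ \mathbb Rd\subset C-C\}.$$

This set may be larger than the span of the recession cone of $C$. For the epigraph of a parabola it is the whole plane.

**Lemma 1** *The set $W(C)$ is a linear subspace, and the following assertions hold.*

(i) *Every linear functional that vanishes on $W(C)$ is bounded on $C$.*

(ii) *The set $C$ contains a translate of every bounded subset of $W(C)$.*

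*Proof* The set $D:=C-C$ is convex and symmetric, so $0\in\operatorname{ri}D$. By Corollary 8.3.1 [14], the recession cone of $\overline D$ is $W(C)$, and by symmetry it is a subspace. If $N$ is a complement of $W(C)$, then $\overline D=W(C)+(\overline D\cap N)$. The set $\overline D\cap N$ has no recession direction, so it is bounded. This gives (i).

Let $e_1,\dots,e_m$ be a basis of $W(C)$ and let $R>0$. There are points $a_k$ with $a_k\pm mRe_k\in C$. For $|t_k|\le R$ the point $\frac1m\sum_ka_k+\sum_kt_ke_k$ is the average of the points $a_k+mt_ke_k\in C$. This proves (ii). □

**Lemma 2** *Let $I$ be nonmeasurable and let $C_i\subset X_i$ be nonempty finite dimensional convex sets. If $\phi\in\mathcal X'$ is bounded above on $\prod_iC_i$, then it is continuous on $\prod_iW(C_i)$.*

*Proof* A bounded subset of $\prod_iW(C_i)$ lies in a product $B$ of bounded symmetric sets. By Lemma 1(ii), $\prod_iC_i$ contains a translate of $B$, so $\phi$ is bounded on $B$. The space $\prod_iW(C_i)$ is isomorphic to $\mathbb R^\Lambda$ with $\Lambda$ nonmeasurable, and Remark 2 applies. □

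The next lemma is a classical property of products of lines. We include a proof of the form we need.

**Lemma 3** *Let $K$ be a closed linear subspace of $\mathcal X$ and let $M=\prod_iM_i$, where $M_i\subset X_i$ are finite dimensional subspaces. Then $K+M$ is closed, and there is a continuous linear map $P:\mathcal X\to M$ that vanishes on $K$ and satisfies $x-Px\in K$ for all $x\in K+M$.*

*Proof* Let $r:K^\perp\to M^*$ be the restriction map. Choose a linear map $s:M^*\to K^\perp$ with $rsr=r$. Since $M$ is a product of lines, the formula $\langle e,Px\rangle=\langle se,x\rangle$, $e\in M^*$, defines a continuous linear map $P:\mathcal X\to M$, which vanishes on $K$.

Let $x\in\overline{K+M}$ and $k\in K^\perp$. The functional $k-srk$ vanishes on $K$ and on $M$, hence at $x$. Therefore $\langle k,Px\rangle=\langle srk,x\rangle=\langle k,x\rangle$. As $K$ is closed, $x-Px\in K$. In particular $x\in K+M$. □

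The last lemma is an instance of the convex series argument (see [8]).

**Lemma 4** *Let $S$ be a closed convex subset of a Fréchet space $F$ with $0\in S$. Let $p:F\to\mathbb R\cup\{+\infty\}$ be sublinear and bounded above on $S$. Then $p$ is bounded below on $(S\cap U)-(S\cap U)$ for some closed absolutely convex neighborhood $U$ of $0$.*

*Proof* Let $(U_n)_{n\ge1}$ be a decreasing base of such neighborhoods. If the assertion fails, there are $a^n,b^n\in S\cap U_n$ with $p(a^n-b^n)\le-4^n$. The series $c:=\sum_n2^{-n}a^n$ converges. The point $c-2^{-n}(a^n-b^n)$ is the sum of a convex series of points of $S$, so it lies in $S$. Hence $p(c)\le\sup_Sp-2^n$ for all $n$, which is impossible. □

## 4 Strong duality for infinite monotropic problems

We make two hypotheses, one on the spaces and one on the function $g$.

**(F)** *The set $I$ is nonmeasurable, all $X_i$ are Fréchet spaces, and all but countably many of them are finite dimensional.*

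**(G)** *There are a closed linear subspace $K$ and a Fréchet subspace $\Phi$ of $\mathcal X$ such that $\operatorname{dom}g\subset\Phi+K$ and $g(x+k)=g(x)$ for all $x\in\mathcal X$, $k\in K$.*

The indicator function of a closed affine subspace satisfies (G) with $\dim\Phi\le1$. Every $g$ with a finite dimensional domain satisfies (G) with $K=\{0\}$. When $\mathcal X$ is a Fréchet space, every $g$ satisfies (G).

**Lemma 5** *Assume* (G). *Add the factor $\Phi$ with the function $g|_\Phi$ to the separable part of* (P), *and replace $g$ by the indicator function of $\{(x,w)\in\mathcal X\times\Phi:x-w\in K\}$. The new problem satisfies* (H), *and its value function is $\tilde v(u,s)=v(u-s)$.*

*Proof* We have $g|_\Phi\in\Gamma(\Phi)$ and

$$\tilde v(u,s)=\inf_{w\in\Phi,\ k\in K}\big(f(w+k+u)+g(w+s)\big).$$

The point $x:=w+s+k$ runs over $\Phi+K$, and $g(w+s)=g(x)$. The formula follows. It shows that the new problem is feasible, and the rest of (H) is immediate. □

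The feasible multipliers of the new problem are the functionals $(u,s)\mapsto\phi(u-s)$ with $\phi$ feasible for the old one, and their dual values are the same. The span of $\operatorname{dom}\tilde v$ is $\{(u,s):u-s\in Z\}$. Thus the passage to the new problem preserves the optimal values, the closedness of $Z$, and the continuity of multipliers on $Z$ or on $\mathcal X$. Translation by a feasible point does not change the value function. So in the proofs of this section and the next we may assume that

$$g=\delta_K,\quad K\text{ is a closed linear subspace},\quad 0\in\operatorname{dom}f.\tag{2}$$

Then $Z=K+\operatorname{span}\operatorname{dom}f$. Since $v\le f$ and $v$ is invariant along $K$, every feasible $\phi$ satisfies

$$\phi|_K=0,\qquad\phi\le f-q(\phi).\tag{3}$$

Under (2) we write $E_i:=\operatorname{span}\operatorname{dom}f_i$. Note that $E_i\subset Z$.

**Theorem 1** *Assume* (H), (F), (G), *and that $Z$ is closed. Then every feasible $\phi\in\mathcal X'$ agrees on $Z$ with some $x^*\in\mathcal X^*$, and $q(x^*)=q(\phi)$. Moreover, the following statements are equivalent:*

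(i) $\inf(\mathrm P)=\max(\mathrm D)$.

(ii) *The set $Q$ is $w^*$-closed regarding $\{0\}\times\mathbb R$.*

(iii) $\inf(\mathrm P)=\max(\mathrm{AD})$.

(iv) *There is a seminorm $\rho$ on $\mathcal X$, not necessarily continuous, such that $f(y)+g(x)+\rho(y-x)\ge\inf(\mathrm P)$ for all $x,y\in\mathcal X$.*

*Proof* To prove the first assertion we assume (2). Let $\phi$ be feasible, and pick $z^*\in\operatorname{dom}f^*$. By (1) there is a countable set $I_0$ containing the support of $z^*$, the indices of the infinite dimensional factors, and all $i$ with $h_i(0)>0$. Put $C_i:=\{0\}$ for $i\in I_0$ and $C_i:=\operatorname{argmin}f_i=\{h_i=0\}$ for $i\notin I_0$. Then $0\in C_i$, and $f$ equals $f(0)$ on $\prod_iC_i$. Again by (1),

$$x\in\operatorname{dom}f\ \Longrightarrow\ x_i\in C_i\text{ for all but countably many }i.\tag{4}$$

Let $M:=\prod_iW(C_i)$ and $G:=K+M$. Since $M\subset\operatorname{dom}f-\operatorname{dom}f$, we have $G\subset Z$. By Lemma 3, $G$ is closed.

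*Claim 1.* The functional $\phi$ is continuous on $G$.

By (3) and Lemma 2 it is continuous on $M$. As it vanishes on $K$, it equals $\phi\circ P$ on $G$, where $P$ is given by Lemma 3.

*Claim 2.* The set $T:=\{i\notin I_0:E_i\not\subset G\}$ is countable.

Suppose it is not. For $i\in T$ choose $k^i\in G^\perp$ that does not vanish on $E_i$. In particular $i\in\operatorname{supp}k^i$. The $\Delta$-system lemma gives a finite set $R$ and an uncountable set $T_1\subset T\setminus R$ such that $\operatorname{supp}k^i\cap\operatorname{supp}k^j=R$ for distinct $i,j\in T_1$. Put $I_1:=I_0\cup R$. The finite sets $N_i:=\operatorname{supp}k^i\setminus I_1$, $i\in T_1$, are pairwise disjoint.

The topology of $\mathcal X_{I_1}$ is defined by an increasing sequence of seminorms. Passing to an uncountable subset of $T_1$, we may assume that one of them, say $\sigma$, dominates every $k^i$ on $\mathcal X_{I_1}$ up to a constant. Each component $k^i_j$ vanishes on $W(C_j)$, so it is bounded on $C_j$ by Lemma 1(i). Hence there are numbers $\kappa_i>0$ with

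$$|\langle k^i,y\rangle|\le\kappa_i\,\sigma(y)\quad(y\in\mathcal X_{I_1}),\qquad\sum_{j\in N_i}\sup_{C_j}|k^i_j|\le\kappa_i .$$

Let $x\in\operatorname{dom}f$. The exceptional indices in (4) meet only countably many $N_i$. For all other $i\in T_1$ we have $|\langle k^i,x\rangle|\le\kappa_i(\sigma(x_{I_1})+1)$. Since the $k^i$ vanish on $K$, it follows that for each $z\in Z$ there is $n\in\mathbb N$ such that

$$|\langle k^i,z\rangle|\le n\kappa_i\quad\text{for all but countably many }i\in T_1.\tag{5}$$

Now choose a map $\nu:T_1\to\mathbb N$ that takes each value uncountably often. For $i\in T_1$ choose $z_i\in E_i$ with $\langle k^i_i,z_i\rangle=\nu(i)\kappa_i$, and put $z_i:=0$ for $i\notin T_1$. The vector $z$ is the limit of its finite truncations, which lie in $Z$. Since $Z$ is closed, $z\in Z$. The support of $k^i$ meets $T_1$ only at $i$, so $\langle k^i,z\rangle=\nu(i)\kappa_i$ for all $i\in T_1$. This contradicts (5).

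*Claim 3.* The space $Z$ is barrelled.

Apply Lemma 3 to the closed subspace $Z$ and to $N:=\mathcal X_{I\setminus I_0}$. The space $Z+N$ is closed, so it is the product of $N$ and a closed subspace of the Fréchet space $\mathcal X_{I_0}$. It is therefore barrelled. The map $x\mapsto x-Px$ is a continuous projection of $Z+N$ onto $Z$, so $Z$ is barrelled too.

*Claim 4.* The functional $\phi$ is continuous on $Z$.

Let $J:=I_0\cup T$, so that $\mathcal X_J$ is a Fréchet space. The closed subspace $G$ contains $E_i$ for every $i\notin J$, hence it contains $\prod_{i\notin J}E_i$. For $x\in\operatorname{dom}f$ we thus have $x-x_J\in G$, while $x_J\in\operatorname{dom}f$. Consequently

$$Z=G+\operatorname{span}(\mathcal X_J\cap\operatorname{dom}f).\tag{6}$$

By Claim 1 there is $y^*\in\mathcal X^*$ that agrees with $\phi$ on $G$. By (3), $\phi$ is bounded above on the closed convex set $S:=\{x\in\mathcal X_J:f(x)\le f(0)+1\}$. Lemma 4 gives a closed absolutely convex neighborhood $U$ of $0$ in $\mathcal X_J$ such that $\phi$ is bounded on the symmetric set $D:=(S\cap U)-(S\cap U)$. Shrinking $U$, we may assume that $y^*$ is bounded on $D$ as well. Then $\phi-y^*$ is bounded on $D+G$.

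Every point of $\mathcal X_J\cap\operatorname{dom}f$ has a positive multiple in $S\cap U$. By (6), $D+G$ is absorbing in $Z$. It is the range of the multifunction $(a,b)\mapsto a-b+G$, defined for $a,b\in S\cap U$, whose graph is closed and convex. By Claim 3 and Remark 3, $D+G$ is a neighborhood of $0$ in $Z$. This proves Claim 4.

Extend $\phi|_Z$ to some $x^*\in\mathcal X^*$. Since $\operatorname{dom}v\subset Z$, we have $q(x^*)=q(\phi)$, and the first assertion is proved.

We return to the original problem. The equivalence of (i) and (ii) is Remark 1. If $\inf(\mathrm P)=-\infty$, then (i), (iii) and (iv) hold trivially, so let $\inf(\mathrm P)$ be finite. The first assertion shows that (i) and (iii) are equivalent. If $\phi$ is optimal in (iii), then $\rho:=|\phi|$ satisfies (iv). Finally, (iv) says that $v-v(0)\ge-\rho$, which gives (iii) by Remark 4. □

**Corollary 1** *Assume* (H), (F) *and* (G). *If $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a closed linear subspace, then $Q$ is $w^*$-closed, and for every $\bar x^*\in\mathcal X^*$,*

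$$(f+g)^*(\bar x^*)=\min_{x^*\in\mathcal X^*}\Big(\sum_{i\in I}f_i^*(x_i^*)+g^*(\bar x^*-x^*)\Big).$$

*Proof* Replacing $f$ by $f-\bar x^*$ changes neither the hypotheses nor $\operatorname{dom}v$. If $v(0)$ is finite, Remark 4 applied to $v-v(0)$ gives statement (iii) of Theorem 1. Otherwise (iii) is trivial. Hence (i) holds for every $\bar x^*$, and Remark 1 concludes the proof. □

## 5 Values of the dual problems

When $Z$ is not closed, (AD) may have feasible multipliers that cannot be replaced by continuous ones (Proposition 1 below). We show that, on a smaller class of spaces, they still cannot reduce the duality gap.

**(F′)** *The set $I$ is nonmeasurable, all $X_i$ are finite dimensional, and all but countably many of them have dimension at most one.*

**Theorem 2** *Assume* (H), (F′), *and* (G) *with $\dim\Phi<\infty$. If* (D) *has a feasible solution, then*

$$\sup(\mathrm D)=\sup(\mathrm{AD}).$$

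*Proof* We may assume (2), since adding the factor $\Phi$ preserves (F′). Let $z^*\in\mathcal X^*$ be feasible. Then $z^*\in K^\perp\cap\operatorname{dom}f^*$. Replacing the $f_i$ by the $h_i$ of (1) changes $v$ by a continuous affine function and shifts both dual values by the same constant. So we may also assume that

$$\inf f_i=0\quad\text{for all }i\in I.\tag{7}$$

Give each $X_i$ a Euclidean norm. Any two of the sublevel sets $[f_i\le\varepsilon]$, $\varepsilon>0$, contain homothetic copies of each other. Hence $M_i:=W([f_i\le\varepsilon])$ does not depend on $\varepsilon>0$. Note that $M_i\subset E_i$. Let $M:=\prod_iM_i$, let $\pi_i$ be the orthogonal projection of $X_i$ onto $M_i^\perp$, and let $\pi:=(\pi_i)_i$.

Fix a feasible $\phi\in\mathcal X'$ and a number $\alpha>\sup(\mathrm D)$. We have to prove that $q(\phi)\le\alpha$.

*Claim 1.* There is a finite set $J$ such that $\phi(m)=0$ whenever $m\in M$ and $m_J=0$.

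Let $I_0$ be any countable set containing all $i$ with $\dim X_i\ge2$ or $f_i(0)>0$. Choose $\varepsilon_i>0$, $i\in I_0$, with sum at most $1$, and put

$$C_i:=[f_i\le\varepsilon_i]\quad(i\in I_0),\qquad C_i:=[f_i\le0]\quad(i\notin I_0).\tag{8}$$

For $i\notin I_0$, the set $C_i$ is an interval containing $0$, and it is unbounded exactly when $[f_i\le1]$ is. Thus $W(C_i)=M_i$ for all $i$. Since $f\le1$ on $\prod_iC_i$, it follows from (3) and Lemma 2 that $\phi$ is continuous on $M$. This gives the claim.

*Claim 2.* There are nets $x^\nu\in K$ and $y^\nu\in\operatorname{dom}f$, a point $a\in\mathcal X$, and numbers $\ell_i\ge0$ such that

$$u^\nu:=y^\nu-x^\nu\to0,\qquad\pi x^\nu=a\ \text{ for all }\nu,\qquad f_i(y_i^\nu)\to\ell_i,\qquad\sum_{i\in I}\ell_i\le\alpha .$$

Since $v$ is convex and nonnegative, $\sup(\mathrm D)=v^{**}(0)$ is the value at $0$ of its lower semicontinuous hull. So there are nets $x^\nu\in K$ and $y^\nu$ with $y^\nu-x^\nu\to0$ and $f(y^\nu)\le\alpha$. By Lemma 1(i), $\pi_i$ is bounded on $[f_i\le\alpha]$. By Tychonoff's theorem we may pass to a subnet along which $\pi y^\nu\to a$ and $f_i(y_i^\nu)\to\ell_i$ for every $i$. Every finite sum of the $\ell_i$ is at most $\alpha$.

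The points $\pi x^\nu$ belong to the closed subspace $K+M$ and converge to $a$. Hence $w^\nu:=a-\pi x^\nu$ belongs to $K+M$ and tends to $0$. With $P$ from Lemma 3, the points $k^\nu:=w^\nu-Pw^\nu$ belong to $K$, tend to $0$, and satisfy $\pi k^\nu=w^\nu$. Replacing $x^\nu$ by $x^\nu+k^\nu$ proves Claim 2.

We record two consequences. First, $\pi_iy_i^\nu\in E_i$, so $a_i\in E_i$, and $x_i^\nu\in a_i+M_i\subset E_i$. Therefore $u_i^\nu\in E_i$. Second, if $\dim X_i\le1$ and $f_i(0)=\ell_i=0$, then $f_i(a_i)=0$. Indeed, either $M_i=X_i$ and $a_i=0$, or $M_i=\{0\}$, in which case $y_i^\nu\to a_i$ and $f_i$ is lower semicontinuous.

Now take a countable set $I_0$ as in Claim 1 that also contains $J$ and all $i$ with $\ell_i>0$, and define $C_i$ by (8). For $i\in I_0$, the affine hull of $C_i$ is $E_i$, so $C_i$ contains a ball of $E_i$ of some radius $r_i>0$. Thus $\prod_iC_i$ contains a translate of the symmetric set

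$$B:=\{b\in\mathcal X_{I_0}:\ b_i\in E_i,\ \|b_i\|\le r_i\text{ for all }i\in I_0\}.$$

By (3), $\kappa:=\sup_B|\phi|$ is finite.

Let $\eta>0$. For each $i\in I_0$ choose an index $\nu_i$ with

$$\|u_i^{\nu_i}\|\le\eta r_i,\qquad f_i(y_i^{\nu_i})\le\ell_i+\eta\varepsilon_i .$$

Since $J$ is finite, we can arrange that $\nu_i$ is the same index $\mu$ for all $i\in J$. Define $y_i:=y_i^{\nu_i}$ for $i\in I_0$ and $y_i:=a_i$ for $i\notin I_0$. Then $f(y)\le\alpha+\eta$. Moreover $y-x^\mu=b+m$, where

$$(b_i,m_i):=\begin{cases}(u_i^{\nu_i},\ x_i^{\nu_i}-x_i^\mu)&\text{if }i\in I_0,\\ (0,\ a_i-x_i^\mu)&\text{otherwise.}\end{cases}$$

We have $b\in\eta B$. Because $\pi x^\nu=a$ for all $\nu$, we have $m\in M$, and $m_J=0$ by the choice of $\mu$. Claim 1 and (3) give

$$q(\phi)\le f(y)-\phi(y)=f(y)-\phi(b)\le\alpha+\eta+\eta\kappa .$$

Letting $\eta$ tend to $0$ completes the proof. □

Feasibility of (D) is also assumed in Theorem 2 [12]. Under the hypotheses above, the closedness condition of that theorem is therefore equivalent to $\min(\mathrm P)=\sup(\mathrm{AD})$. We obtain in addition two algebraic criteria for a zero duality gap.

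**Corollary 2** *Under the hypotheses of Theorem 2 the following assertions hold.*

(i) *If $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a linear subspace, closed or not, then $\inf(\mathrm P)=\sup(\mathrm D)$.*

(ii) *If $I$ is countable, then*

$$\sup(\mathrm D)=\inf_{d\in\mathcal X}\ \lim_{t\downarrow0}v(td).$$

*In particular, the duality gap is zero if and only if $v$ is lower semicontinuous at $0$ along every ray.*

*Proof* In (i), Remark 4 gives $\inf(\mathrm P)=\max(\mathrm{AD})$, and Theorem 2 applies.

For (ii) we may assume (2) and (7). The limits exist by convexity. They are at least $\sup(\mathrm D)$, because $v(td)\ge q(x^*)+t\langle x^*,d\rangle$. Let $\alpha>\sup(\mathrm D)$ and put

$$p(d):=\inf_{t>0}\frac{v(td)-\alpha}{t}.$$

Suppose that $p$ never takes the value $-\infty$. Then $p$ is sublinear and invariant along $K$, and $p\le v-\alpha\le f-\alpha$. Apply Lemma 4 in the Fréchet space $\mathcal X$ with $S:=[f\le f(0)+1]$. We find that $p$ is bounded below on $(S\cap U)-(S\cap U)+K$, an absolutely convex absorbing subset of $Z$. So $p\ge-\rho$ on $Z$, where $\rho$ is a multiple of the gauge of this set. By Remark 4 there is $\phi\in\mathcal X'$ with $\phi\le p$ on $Z$. Then $q(\phi)\ge\alpha$, contrary to Theorem 2.

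Hence $p(d)=-\infty$ for some $d$. Since $v\ge0$, there are $t_n\downarrow0$ with $v(t_nd)<\alpha$, and so $\lim_{t\downarrow0}v(td)\le\alpha$. □

Assertion (ii) is an infinite counterpart of the finite dimensional limit formula in Theorem 7.5 [14].

**Remark 5** Let $g=\delta_K$. Consider a family $(x_i^*)_i$ of arbitrary support such that $\sum_i\langle x_i^*,x_i\rangle$ converges on $K\cup\operatorname{dom}f$ and vanishes on $K$. The dual variables of [6] are of this kind. Such a family defines a linear functional on $Z$, which extends to an element of $\mathcal X'$. Under the hypotheses of Theorem 2, these families therefore give the same dual value as those of finite support. This extends the comparison in Remark 6 [12] to unbounded domains and to problems with a duality gap.

## 6 Necessity of the hypotheses

We shall use the following consequence of the Fenchel inequality. If $x^*$ is supported by a finite set $J$ and $\inf f_i=0$ for $i\notin J$, then

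$$q(x^*)\le\inf_{x\in\mathcal X}\Big(\sum_{i\in J}f_i(x_i)+g(x)\Big).\tag{9}$$

**Theorem 3** *Let $X_i$, $i\in I$, be nonzero Banach spaces. The following statements are equivalent:*

(i) *One has $\sup(\mathrm D)=\sup(\mathrm{AD})$ whenever* (H) *holds, $g$ is the indicator function of a closed linear subspace, and* (D) *is feasible.*

(ii) *Condition* (F′) *holds.*

*Proof* Theorem 2 shows that (ii) implies (i). Suppose that (F′) fails. It is enough to find a counterexample on a product of closed subspaces of the $X_i$. Indeed, extending the $f_i$ by $+\infty$ changes neither dual value, by the Hahn–Banach theorem.

In each of the three cases below, $g=\delta_K$, $\inf f_i=0$ and $f(0)=1$, so (H) holds and $q(0)=0$. We show that $\sup(\mathrm D)=0$, and exhibit $\phi\in\mathcal X'$ with $\phi|_K=0$ and $f-\phi\ge1$. It follows that $\min(\mathrm P)=\max(\mathrm{AD})=1$.

*Case 1.* Some factor is infinite dimensional. It contains a closed subspace with a normalized Schauder basis $(e_n)$, and we work in this subspace alone. Let $K$ and $L$ be the closed spans of the vectors $e_{2n}$ and $e_{2n}+4^{-n}e_{2n+1}$, respectively. Let $c:=\sum_n2^{-n}e_{2n}^*$ and $f:=\delta_L+|c-1|$.

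On $L$ one has $e_{2n+1}^*=4^{-n}e_{2n}^*$, so $K\cap L=\{0\}$. Take $\phi$ equal to $0$ on $K$ and to $-c$ on $L$. Then $f-\phi\ge1$.

A feasible $x^*$ vanishes on $K$ and on $L\cap\ker c$, so it equals some $\lambda c$ on $L$. Hence $\langle x^*,e_{2n+1}\rangle=\lambda2^n$, which forces $\lambda=0$. Thus $q(x^*)=\inf f=0$.

*Case 2.* Uncountably many factors have dimension at least two. We use one scalar variable $s$, with cost $|s-1|$, and uncountably many pairs $(s_i,t_i)$, $i\in\Omega$. The cost of a pair is $s_i^2/t_i$ if $t_i>0$, zero at the origin, and $+\infty$ elsewhere. Let $K$ be defined by $s_i=s$ for all $i\in\Omega$. Taking $s=1$ and $t_i$ large in (9), we get $\sup(\mathrm D)=0$.

Choose a linear functional $\theta$ on $\mathbb R^\Omega$ that vanishes on the vectors of countable support and satisfies $\theta(\mathbf 1)=1$. Put $\phi:=\theta((s_i)_i)-s$. It vanishes on $K$. On $\operatorname{dom}f$ the family $(s_i)_i$ has countable support, so $f-\phi\ge|s-1|+s\ge1$.

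*Case 3.* The set $I$ is measurable. Let $\mathcal U$ be a free ultrafilter on $I$ closed under countable intersections. Every real function on $I$ has a finite limit along $\mathcal U$. Order $I$ linearly. Reversing the order if necessary, we may assume that $\{b:b>a\}\in\mathcal U$ for $\mathcal U$-almost all $a$.

We use the scalar variables $s$ and $x_{ab}$, $a<b$, which form a set of the same cardinality as $I$. Their costs are $|s-1|$ and $\delta_{\mathbb R_+}(x_{ab})$. Let

$$K:=\{(s,x):\ x_{ab}=p_b-p_a-s\ \text{ for some }p\in\mathbb R^I\text{ and all }a<b\}.$$

This subspace is closed, as it is defined by the equations $x_{ab}+x_{bc}-x_{ac}+s=0$, $a<b<c$. Any finite set of the inequalities $p_b-p_a\ge1$ has a solution, so (9) gives $\sup(\mathrm D)=0$. The functional

$$\phi(s,x):=-s-\lim_{a,\mathcal U}\ \lim_{b,\mathcal U}\ x_{ab}$$

vanishes on $K$, and $f-\phi\ge|s-1|+s\ge1$. □

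In Case 3 one has $Z=\mathcal X$. Hence Theorem 1 also fails for every measurable index set. We do not know whether Corollary 1 needs the restriction on the cardinality of $I$.

In the setting of Theorem 2, the closedness of $Z$ is exactly what the first assertion of Theorem 1 requires.

**Proposition 1** *Under the hypotheses of Theorem 2, every feasible $\phi\in\mathcal X'$ is continuous on $Z$ if and only if $Z$ is closed.*

*Proof* Sufficiency follows from Theorem 1. Suppose that $Z$ is not closed. We assume (2) and (7), and keep the space $M$ from the proof of Theorem 2. By (8), $M\subset Z$. Since $K+M$ is closed, it has infinite codimension in $Z$. So there is a sequence $(k^n)$ in $(K+M)^\perp$ that is linearly independent on $Z$.

Let $S:=[f\le f(0)+1]$. The linear functionals on $Z$ that vanish on $K$ and are bounded on $S$ form a Banach space under the supremum norm on $S$. By Lemma 1(i) this space contains the $k^n$. Let $V$ be their closed span, and let $J$ be the countable union of their supports.

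Every $\chi\in V$ vanishes on $E_i$ for $i\notin J$. If $\chi$ is continuous on $Z$, it therefore agrees on $S$ with an element of $\bigoplus_{i\in J}X_i^*$. So the continuous elements of $V$ form a space of countable dimension. By Baire's theorem, some $\chi\in V$ of norm one is discontinuous.

For $x\in\operatorname{dom}f$ we have $x/(1+f(x))\in S$, whence $\chi(x)\le1+f(x)$. Thus any linear extension of $\chi$ to $\mathcal X$ is feasible. □

The next three examples concern the other hypotheses of Theorem 1. In each of them $\mathbb R_+\operatorname{dom}v=Z$, $\inf(\mathrm P)=\max(\mathrm{AD})=0$, and (D) is infeasible.

**Example 1** (*$Z$ is not closed*) Take scalar variables $s,x_1,x_2,\dots$, the objective $f:=-s+\sum_n|x_n|$, and $g:=\delta_K$ with $K:=\{x_n=2^{-n}s\text{ for all }n\}$. Then $Z=\mathbb R\times\ell^1$ and $\inf(\mathrm P)=0$. Any linear extension of $-s+\sum_nx_n$ from $Z$ has dual value $0$. By (9), (D) is infeasible. This also shows that feasibility of (D) cannot be omitted from Theorem 2.

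**Example 2** (*Uncountably many infinite dimensional factors*) Take the factor $\ell^1(\omega_1)$ with cost $\sum_\beta x_\beta$, and the factors $\ell^1(\alpha)$, $\alpha<\omega_1$, with cost $\delta_{\{0\}}$. Let $g:=\delta_K$ with $K:=\{(x,(x|_\alpha)_\alpha):x\in\ell^1(\omega_1)\}$. Then

$$\operatorname{dom}v=Z=\{(u,(w|_\alpha)_\alpha):u,w\in\ell^1(\omega_1)\},\qquad v(u,(w|_\alpha)_\alpha)=\sum_\beta(u_\beta-w_\beta).$$

A function on $\omega_1$ that is summable on every countable set is summable. So $Z$ is defined by the consistency of the restrictions, and it is closed. As $v$ is linear on $Z$, the feasible multipliers are its linear extensions. None of them has finite support, since a functional of finite support involves only countably many coordinates of $w$.

**Example 3** (*Condition* (G) *fails*) Let $T:=\mathbb R^{\mathbb N}$, and let $I$ be the set of all real functions on $T$. Both sets are nonmeasurable. Let $g$ be the indicator function of the closed convex cone in $\mathbb R^I$ formed by the positive linear functionals on $\mathbb R^T$. By Remark 2, each of these is a finite nonnegative combination of point evaluations.

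Let $e_n\in I$ be the coordinate functions on $T$, and let $\theta\in I$ be a discontinuous linear functional on $T$. On $\operatorname{dom}g$ we have $x_\theta=\theta((x_{e_n})_n)$, and $(x_{e_n})_n$ takes every value in $T$. Put $f_{e_n}:=\delta_{\{0\}}$, $f_\theta(t):=t$, and $f_i:=0$ otherwise. Then

$$v(u)=u_\theta-\theta((u_{e_n})_n)\quad\text{for all }u\in\mathbb R^I.$$

Hence $Z=\mathcal X$, and the only feasible multiplier is the discontinuous functional $v$.

Finally, the condition $\dim\Phi<\infty$ cannot be omitted from Theorem 2.

**Example 4** Take scalar variables $s,r,x_1,x_2,\dots$ and $f:=|s-1|+\sum_n\delta_{\{0\}}(x_n)$. Let $g$ be the indicator function of the set $\{|x_n-ns|\le r\text{ for all }n\}$. Then $q(0)=0$, and (9) gives $\sup(\mathrm D)=0$. Choose a linear functional $\theta$ on $\mathbb R^{\mathbb N}$ that vanishes on $\ell^\infty$ and takes the value $1$ at $(n)_n$. Then $\phi:=\theta(x)-s$ vanishes on $\operatorname{dom}g$, and $f-\phi\ge1$. So $\sup(\mathrm{AD})\ge1$.

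## 7 Problems with linear constraints

We conclude with a multiplier rule for systems that may have uncountably many variables and uncountably many equations. Let $T$ be a nonmeasurable set, let $A:\mathcal X\to\mathbb R^T$ be continuous and linear, and let $b\in\mathbb R^T$. We write $\mathbb R^{[T]}$ for the families of finite support.

**Proposition 2** *Assume* (F), *and that the $f_i$ satisfy* (H) *with $g=0$. If $A(\operatorname{dom}f)-b$ is absorbing in $\mathbb R^T$, then*

$$\inf_{Ax=b}\ \sum_{i\in I}f_i(x_i)=\max_{\lambda\in\mathbb R^{[T]}}\Big(\langle\lambda,b\rangle-\sum_{i\in I}f_i^*\big((A^*\lambda)_i\big)\Big).$$

*Proof* Add one scalar factor with cost $\delta_{\{b_t\}}$ for each $t\in T$, and let $g$ be the indicator function of the graph $K$ of $A$. The enlarged problem satisfies (H), (F) and (G). The domain of its value function is

$$\{(u,w):\ w-Au\in b-A(\operatorname{dom}f)\},$$

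which is absorbing. Moreover $K^\perp=\{(A^*\lambda,-\lambda):\lambda\in\mathbb R^{[T]}\}$. The formula now follows from Corollary 1. □
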